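# The Complexity of Covering the Pareto Front with Smooth Convex or Pseudoconvex Criteria

Claude

*Autonomous unpublished manuscript*

In this paper, we determine how many evaluations of the objectives and their Jacobian are needed to cover the whole Pareto front of a linearly constrained problem within an additive error ε. The number r ≥ 2 of criteria is fixed, their gradients are bounded and Lipschitz on a ball around the feasible polytope, and both the cost and the population size must be bounded independently of the dimension. For convex criteria, the optimal cost has order $\varepsilon^{-r/2}$. For pseudoconvex criteria, it is $\varepsilon^{-(r-1/2)}$ up to logarithmic factors. The lower bounds apply to all first-order methods, randomized or not. The second upper bound comes from a new accelerated scheme, which needs only quasiconvexity once an approximate minimizer of each separate criterion is known.

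**Keywords:** multicriteria optimization; Pareto front; quasiconvexity; acceleration; oracle complexity; lower bounds

**AMS Subject Classification:** 90C29; 90C26; 90C60

## 1 Introduction

The answer to a multicriteria optimization problem (MOP) is a set of trade-offs, the Pareto front. A numerical method therefore has to produce a population that represents every part of this set. The basic quantitative question is how much such a population costs.

The descent methods that originate with Mukai [18] and Fliege and Svaiter [9] produce one point per run. Among them, the reduced Jacobian method of El Maghri and Elboulqe [7] treats linear constraints. In [8], these authors designed a variant whose bounded sequences converge for quasiconvex criteria, under nondegeneracy hypotheses and with finitely many basis changes (see [3] for the projected gradient method). Their declared goal is the entire front. They approach it by multi-start, and they observe that weighting recovers only the extreme efficient points of a pseudoconvex test problem. Two questions follow. How much harder does the front become when convexity is weakened in this way? Can a method that avoids scalarization, or shares information between individuals, be substantially cheaper than one that solves scalar problems separately?

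The available estimates address other questions. Those of [10, 22] concern a single solution, and those of [5] concern criticality. Papadimitriou and Yannakakis [21] reduce front approximation to a grid of feasibility problems. For convex criteria, the approximation theory of convex bodies [4, 6] leads to methods that use $O(\varepsilon^{-(r-1)/2})$ scalarizations [1, 17], each counted as one operation. The distribution of scalarized solutions along the front is studied in [14]. To our knowledge, matching bounds on the total number of evaluations were known only for one criterion, where the convex case costs $\Theta(\varepsilon^{-1/2})$ [19, 20].

Here we find the optimal dimension-free exponents for smooth criteria and every fixed r ≥ 2. They are r/2 in the convex case and r − 1/2 in the pseudoconvex case. We first show that quasiconvexity does not prevent acceleration: after the criteria have been minimized separately, any attainable vector of values can be reached within ε in about $\varepsilon^{-1/2}$ evaluations. We then construct smooth pseudoconvex problems whose fronts contain about $\varepsilon^{-(r-1)}$ points that must each be paid for at this price. Thus the extra cost comes from the number of independent points. Our upper bounds use separate subproblems, so no multi-start, continuation or evolutionary strategy has a better worst-case exponent.

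## 2 Covering problem outline

Let 𝔹 be the closed Euclidean unit ball of $\mathbb R^n$ and $S\subset\mathbb B$ a nonempty polytope. We consider

$$(MOP)\qquad \operatorname*{Min}_{x\in S}\ F(x)=(f_1(x),\dots,f_r(x)),$$

where each $f_j$ is $C^1$ on 2𝔹 and satisfies

$$(\mathcal S)\qquad \|\nabla f_j(x)\|\le1,\qquad \|\nabla f_j(x)-\nabla f_j(x')\|\le\|x-x'\|\qquad(\forall x,x'\in2\mathbb B).$$

Other radii and constants reduce to these by scaling. Vector inequalities are componentwise, $e=(1,\dots,1)$, and $\lfloor a\rfloor_+=\max\{0,a\}$. Throughout, r ≥ 2 is fixed and ε is sufficiently small. The letter C and the symbols O and ≍ involve positive constants depending only on r.

Convexity properties are understood on 2𝔹. A criterion f is *quasiconvex* if its sublevel sets are convex, in which case

$$f(x)\le f(p)\ \Longrightarrow\ \nabla f(p)\cdot(x-p)\le0.\tag{1}$$

It is *pseudoconvex* if $f(x)<f(p)$ implies $\nabla f(p)\cdot(x-p)<0$. Pseudoconvex functions are quasiconvex (see [2]).

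A finite population $P\subset S$ is called an *ε-cover* of the front if

$$\forall x\in S,\quad\exists p\in P,\quad F(p)\le F(x)+\varepsilon e.$$

A *call* at $x\in2\mathbb B$ returns F(x) and the Jacobian JF(x). A method knows S and ε, may use random numbers, and is charged only for its calls.

The *complexity* of a class of criteria is the least integer Q for which some integer N has the following property. For every n and S, there is a method that makes at most Q calls, returns at most N points, and produces an ε-cover with probability at least 1/2 for each F in the class. The number N is arbitrary, and serves only to exclude answers such as a fine net of S. We write $Q_{\rm cvx}(\varepsilon)$ and $Q_{\rm psc}(\varepsilon)$ for the complexities of convex and of pseudoconvex criteria satisfying (𝒮).

**Theorem 2.1** *The following estimates hold.*

(i) $C^{-1}\varepsilon^{-r/2}\le Q_{\rm cvx}(\varepsilon)\le C\varepsilon^{-r/2}$.

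(ii) $C^{-1}\varepsilon^{-(r-1/2)}\log^{-(4r-2)}(1/\varepsilon)\le Q_{\rm psc}(\varepsilon)\le C\varepsilon^{-(r-1/2)}\log^4(1/\varepsilon)$.

(iii) *The upper bound in* (ii) *also holds for quasiconvex criteria satisfying* (𝒮), *provided that points* $p_j\in\frac32\mathbb B$ *with* $f_j(p_j)\le\min_Sf_j+\varepsilon/2$ *are given.*

*The upper bounds are attained by deterministic methods returning* $O(\varepsilon^{-(r-1)})$ *points.*

The upper bounds are proved in Section 4 and the lower bounds in Section 5.

**Remark 2.1** Some additional information is necessary in (iii). A quasiconvex function can be constant except in a well of fixed depth around an unknown vertex of the unit simplex. Finding this well takes a number of calls that grows with n.

## 3 The accelerated scheme

Acceleration normally uses the fact that linearizations are lower bounds, which fails for quasiconvex functions. The next lemma provides a substitute whenever one point of the relevant sublevel set is known.

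**Lemma 3.1** *Let f be quasiconvex and satisfy* (𝒮). *Let* $\eta\in\,]0,1]$, $U=\log(12/\eta)$ *and* $\kappa=(97U)^2$. *Suppose that* $y,q\in\frac32\mathbb B$ *and* $t\in\mathbb R$ *satisfy* $f(y)\le t$ *and* $f(q)\ge t+\eta$. *Then O(U) calls yield a closed half-space H containing* $\{f\le t\}$ *such that*

$$f(x)\le t+\kappa\|x-q\|^2\qquad(\forall x\in H\cap2\mathbb B).\tag{2}$$

**Proof** Put $\Delta=f(q)-t\in[\eta,3]$ and $g=\nabla f(q)$. We shall find p with $f(p)\ge t$ and $\nabla f(p)\ne0$, and take

$$H=\{x:\nabla f(p)\cdot(x-p)\le0\}.$$

By (1), H contains $\{f\le t\}$.

*Case 1:* $\|g\|^2\ge4\Delta$. Let λ > 0 solve $\lambda\|g\|+\lambda^2/2=\Delta$, and set $p=q-\lambda g/\|g\|$. Then $\lambda\le\|g\|/4\le1/4$, and Taylor's inequalities give $t\le f(p)\le t+\lambda^2$. Since $\|\nabla f(p)-g\|\le\|g\|/4$, the distance from q to H is at least λ/2. For $x\in H\cap2\mathbb B$, we thus have $\lambda\le2\|x-q\|$ and

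$$f(x)\le t+\lambda^2+\tfrac12\|x-p\|^2\le t+9\|x-q\|^2.$$

*Case 2:* $\|g\|^2<4\Delta$. Put $\varrho=\sqrt\Delta/4<1/2$ and $y_s=y+s(q-y)$ for $0<s<1$. We have $f\le t+2\Delta$ on the ball of radius ϱ around q. By quasiconvexity, the same bound holds on the ball of radius sϱ around $y_s$. Applying the lower Taylor inequality on the latter ball gives

$$f(y_s)\ge t\ \Longrightarrow\ s\|\nabla f(y_s)\|\le\frac{2\Delta+\varrho^2/2}{\varrho}\le12\sqrt\Delta.\tag{3}$$

Let $s(u)=1/(1+\exp(-u))$ and $\varphi(u)=f(y_{s(u)})$. Since $\|q-y\|\le3$, the derivative φ′ is 2-Lipschitz, and

$$\varphi(-U)\le t+\Delta/4,\qquad\varphi(U)\ge t+3\Delta/4.$$

Hence $\max\{\varphi,t\}$ has mean slope at least Δ/(4U) on [−U, U]. Bisect this interval, always keeping a half with the larger mean slope, until its length is at most η/(16U). This takes O(U) calls.

At the right endpoint u of the last interval, $\varphi(u)>t$. The mean slope of φ itself on that interval is therefore at least Δ/(4U). With $s=s(u)$ and $p=y_s$, it follows that

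$$s\,\nabla f(p)\cdot(q-p)=\varphi'(u)\ge\Delta/(8U).$$

By (3), the distance from q to H is at least $\sqrt\Delta/(96U)$. Consequently, for $x\in H\cap2\mathbb B$,

$$f(x)\le t+\big(\sqrt\Delta+\|x-q\|\big)^2\le t+\kappa\|x-q\|^2.\qquad\square$$

The following *accelerated target method* (ATM) receives a target $c\in\mathbb R^r$ and points $p_j\in\frac32\mathbb B$ with $f_j(p_j)\le c_j$. Each $p_j$ is thus acceptable for one criterion only. The parameters are $\eta=\varepsilon^2$, the corresponding κ of Lemma 3.1, and

$$\theta=\sqrt{\varepsilon/(12\kappa)},\qquad\bar k=\lceil\theta^{-1}\log(9/\varepsilon)\rceil.$$

**Algorithm ATM:**

1. Choose $x^0=z^0\in S$, and put $y_j^0=p_j$ and $\tau_0=0$. Perform Steps 2–4 for $k=0,\dots,\bar k-1$.

2. Define $Y_j(z)=(1-\theta)y_j^k+\theta z$. Put $Z=S$ and $z=z^k$, and declare all indices j unused.

3. While some unused j satisfies $f_j(Y_j(z))\ge c_j+\tau_k+\eta$, do the following. Apply Lemma 3.1 to $f_j$ with $y=y_j^k$, $q=Y_j(z)$ and $t=c_j+\tau_k$. Mark j as used and replace Z by $Z\cap Y_j^{-1}(H)$. If Z is empty, STOP with failure. Otherwise replace z by the projection of $z^k$ onto Z.

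4. Put $z^{k+1}=z$, $y_j^{k+1}=Y_j(z)$, $x^{k+1}=(1-\theta)x^k+\theta z$, and
$$\tau_{k+1}=\tau_k+\eta+\kappa\theta^2\|z^{k+1}-z^k\|^2.$$

5. Return $x^{\bar k}$ if $F(x^{\bar k})\le c+\varepsilon e$. Otherwise report failure.

**Proposition 3.1** *Let the criteria be quasiconvex and satisfy* (𝒮). *Then:*

(i) *ATM is well defined and makes* $O(\varepsilon^{-1/2}\log^3(1/\varepsilon))$ *calls;*

(ii) *if some* $x^*\in S$ *satisfies* $F(x^*)\le c$, *then ATM returns a point* $x\in S$ *with* $F(x)\le c+\varepsilon e$.

**Proof** (i) By convexity, $x^k,z^k\in S$ and $y_j^k\in\frac32\mathbb B$. Lemma 3.1 is applicable as long as

$$f_j(y_j^k)\le c_j+\tau_k\qquad(j=1,\dots,r).\tag{4}$$

We prove (4) by induction. For an index left unused, it passes to k + 1 by the exit condition of Step 3. Suppose that j was used at the trial point z′. This point is the projection of $z^k$ onto a convex set containing $z^{k+1}$, so $\|z^{k+1}-z'\|\le\|z^{k+1}-z^k\|$. Now (2) gives

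$$f_j(y_j^{k+1})\le c_j+\tau_k+\kappa\theta^2\|z^{k+1}-z'\|^2\le c_j+\tau_{k+1}.$$

There are $O(\varepsilon^{-1/2}\log^2(1/\varepsilon))$ iterations, and each makes $O(\log(1/\varepsilon))$ calls.

(ii) By (4) and quasiconvexity, $f_j(Y_j(x^*))\le c_j+\tau_k$. Hence $x^*$ always belongs to Z, and the projection inequality yields

$$\|z^{k+1}-x^*\|^2+\|z^{k+1}-z^k\|^2\le\|z^k-x^*\|^2.$$

Thus $\sum_k\|z^{k+1}-z^k\|^2\le4$, and $\tau_{\bar k}\le\bar k\eta+4\kappa\theta^2\le2\varepsilon/3$ for small ε. On the other hand, $x^k-y_j^k=(1-\theta)^k(x^0-p_j)$, so $\|x^{\bar k}-y_j^{\bar k}\|\le\varepsilon/3$. The conclusion follows from (4) and (𝒮). □

**Remark 3.1** Fejér inequalities also underlie the convergence proofs of [3, 8]. The coupling of projections with averages follows Lan's accelerated level method [15] for convex functions. A bisection is used in [13] to accelerate quasar-convex minimization, and one reference point per set is used in [16] for convex feasibility. The accelerated rates in those works depend on a quasar-convexity constant, or on the curvature of the sets and the depth of the reference points. Lemma 3.1 requires none of these quantities.

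## 4 Complexity analysis

### 4.1 Quasiconvex and pseudoconvex criteria

We combine ATM with a grid of targets, as in [21].

**Theorem 4.1** *Assume* (𝒮).

(i) *If the criteria are quasiconvex, and points* $p_j\in\frac32\mathbb B$ *with* $f_j(p_j)\le\min_Sf_j+\varepsilon$ *are given, then* $O(\varepsilon^{-(r-1/2)}\log^4(1/\varepsilon))$ *calls yield a* 2ε-*cover of size* $O(\varepsilon^{-(r-1)})$.

(ii) *If the criteria are pseudoconvex, such points can be found with* O(1/ε) *calls.*

**Proof** (i) Let $I=\lceil3/\varepsilon\rceil$, and consider the targets $c_j=f_j(p_j)+i_j\varepsilon$ with $i_j\in\{0,\dots,I\}$.

Fix $(i_1,\dots,i_{r-1})$ and run ATM with $i_r=I$. If it fails, discard this choice. Otherwise bisect on $i_r$, maintaining a successful index and a smaller index that either failed or equals −1. When these indices are consecutive, keep the point returned at the successful one. By Proposition 3.1, a failure proves that the target is unattainable. The final successful index is therefore no larger than any attainable index.

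For every $x\in S$, some target satisfies $F(x)\le c\le F(x)+\varepsilon e$. The point p kept for its first r − 1 indices then satisfies $F(p)\le F(x)+2\varepsilon e$. In total, ATM is run $O(\varepsilon^{-(r-1)}\log(1/\varepsilon))$ times.

(ii) We use the classical normalized gradient argument (see, e.g., [12]). Let $x^*$ minimize $f=f_j$ on S, and choose a unit vector ν with $\nabla f(x^*)=\|\nabla f(x^*)\|\nu$. Put $\varrho=\sqrt{\varepsilon/2}$ and $o=x^*-\varrho\nu$. By (𝒮), $f\le f(x^*)+\varepsilon$ on the ball of radius ϱ around o.

If $f(x)>f(x^*)+\varepsilon$, pseudoconvexity gives $\nabla f(x)\neq0$ and $\nabla f(x)\cdot(x-o)\ge\varrho\|\nabla f(x)\|$. A step of length ϱ along $-\nabla f(x)$, followed by projection onto $\frac32\mathbb B$, then decreases $\|x-o\|^2$ by at least $\varrho^2$. This can happen at most 18/ε times in succession. We take for $p_j$ the best iterate. □

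Replacing ε by ε/2 proves Theorem 2.1(iii) and the upper bound in (ii).

### 4.2 Convex criteria

Here it suffices to combine the construction of [4, 6] with Nesterov's acceleration [20].

**Theorem 4.2** *For convex criteria satisfying* (𝒮), $O(\varepsilon^{-r/2})$ *calls yield a* 3ε-*cover of size* $O(\varepsilon^{-(r-1)})$.

**Proof** Fix $x^0\in S$. Take a $\sqrt\varepsilon$-net, with $O(\varepsilon^{-(r-1)/2})$ points, of the sphere of radius $2\sqrt r+1$ around $F(x^0)$. For each c in the net, we minimize $\phi(x)=\|\lfloor F(x)-c\rfloor_+\|$ on S within ε, as follows.

Put $z^0=x^0$, $\theta_k=2/(k+2)$ and $q^k=(1-\theta_k)x^k+\theta_kz^k$. Let $\ell_k$ be obtained from φ by linearizing F at $q^k$. It is convex, and $\ell_k\le\phi\le\ell_k+\frac{\sqrt r}2\|\cdot-q^k\|^2$. Let $z^{k+1}$ minimize $\ell_k+\frac{\sqrt r}2\theta_k\|\cdot-z^k\|^2$ on S, and put $x^{k+1}=(1-\theta_k)x^k+\theta_kz^{k+1}$. For every $x\in S$, strong convexity of this subproblem gives

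$$\phi(x^{k+1})-\phi(x)\le(1-\theta_k)\big(\phi(x^k)-\phi(x)\big)+\tfrac{\sqrt r}2\theta_k^2\big(\|x-z^k\|^2-\|x-z^{k+1}\|^2\big).$$

Take for x a minimizer, divide by $\theta_k^2$ and sum. We get $\phi(x^k)-\min_S\phi\le8\sqrt r/(k+1)^2$. Thus an ε-minimizer $x_c$ costs $O(\varepsilon^{-1/2})$ calls.

Now let $x\in S$ and let λ ≥ 0 be a unit vector. The point $F(x)-d\lambda$ lies on the sphere for some d ≥ 1. Hence $F(x)-c=d\lambda+b$ for some c in the net and some b with $\|b\|^2\le\varepsilon$. Then

$$\lambda\cdot(F(x_c)-c)\le\phi(x_c)\le\|d\lambda+b\|+\varepsilon\le d+\lambda\cdot b+2\varepsilon.$$

It follows that $\lambda\cdot F(x_c)\le\lambda\cdot(F(x)+2\varepsilon e)$. Since λ is arbitrary, the separation theorem provides a convex combination with $\sum_c\gamma_cF(x_c)\le F(x)+2\varepsilon e$.

Finally, place a grid of mesh ε on the range of the first r − 1 criteria, enlarged by 3ε. For each grid point, minimize the last coordinate of $\sum_c\gamma_cF(x_c)$ among the convex combinations whose other coordinates do not exceed that point. Whenever this linear program is feasible, keep $\sum_c\gamma_cx_c$. This requires no further call, and convexity of F shows that the points kept form a 3ε-cover. □

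## 5 Lower bounds

In this section, h is a large integer, $\delta=4^{-h}$ and $K=2^h$. We work with $S\subset2\mathbb B$ and criteria defined on 4𝔹. The substitution $x\mapsto2x$ restores the setting of Section 2.

### 5.1 A hidden polyhedron

We start from M copies of the maximum-of-affine-functions example of [11, 19], with random directions as in [23]. They are joined so that a call makes progress on only boundedly many copies.

Let 𝒜 be a set with M elements, and let D be a large integer. The variable $w=(\mu,\xi)$ consists of $\mu\in\mathbb R^{\mathcal A}$ and of blocks $\xi_{a,i}\in\mathbb R^D$, for $a\in\mathcal A$ and $1\le i\le K$. Choose the vectors $v_{a,i}$ independently and uniformly in $\{\pm D^{-1/2}\}^D$. With $\beta=1/(40K)$, define

$$\ell_{a,i}(w)=\beta\Big(2\mu_a-1-\frac i{2K}-\sqrt K\,v_{a,i}\cdot\xi_{a,i}\Big),$$

$$E=\{(w,s):\ell_{a,i}(w)\le s\ \ \forall a,i\},\qquad\zeta(w)=\operatorname{dist}\big((w,0),E\big).$$

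The function ζ is convex and 1-Lipschitz, with ζ(0) = 0. Its square is convex and has a 2-Lipschitz gradient.

Let $\xi^a$ have the blocks $\xi^a_{a,i}=v_{a,i}/\sqrt K$, all its other blocks being zero. Then $\|\xi^a\|=1$ and $\zeta(e^a,\xi^a)=0$, where $e^a$ is the canonical basis vector. Let Ξ be the finite set of all possible values of all the $\xi^a$.

Given vectors $u_a$ of norm at most 1, we use the polytope

$$S=\operatorname{conv}\{(u_a,e^a,\xi):a\in\mathcal A,\ \xi\in\Xi\}\subset2\mathbb B.$$

It does not depend on v, and it contains the points $x_a=(u_a,e^a,\xi^a)$. At any $x=(y,\mu,\xi)\in S$, the vector μ is a probability vector and $y=\sum_b\mu_bu_b$.

**Lemma 5.1** *Let* $F(y,w)=\Theta(y,\zeta(w)^2)$, *where* Θ *is* $C^1$ *and independent of v and D. Assume that, for all v, D,* $a\in\mathcal A$ *and* $x\in S$,

$$F(x)\le F(x_a)+\varepsilon'e\ \Longrightarrow\ \mu_a\ge7/8\ \text{ and }\ \zeta(w)<\sqrt\delta/640.\tag{5}$$

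*Fix N and take D sufficiently large. Then every method making fewer than MK/256 calls and returning at most N points fails, for some v, to return an* ε′-*cover with probability greater than 1/2.*

**Proof** Fix the random seed of the method. A call can be answered from the projection of (w, 0) onto E.

Consider a simulated run in which the vectors $v_{a,i}$ are revealed gradually. At a call w, reveal the first hidden vector, if any, of each group a with $\mu_a>1/4$. Then answer using the polyhedron $E^\circ\supset E$ defined by the revealed inequalities only. Since $\|w\|\le4$, at most 256 vectors are revealed per call.

Conditionally on the past of this run, the hidden vectors remain independent and uniform. Moreover, $\mathbb E(v_{a,i}\cdot\xi_{a,i})^2=\|\xi_{a,i}\|^2/D$. By Markov's inequality, with probability at least $1-1024K^3(MK+N)/D$, every called or returned point satisfies

$$\sqrt K\,|v_{a,i}\cdot\xi_{a,i}|\le1/(8K)\tag{6}$$

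for all vectors that were hidden when the point was chosen. Take D so large that this probability exceeds 3/4, and work on this event.

We claim that the simulated answers are the true ones. Let (w′, s) be the projection of (w, 0) onto $E^\circ$. All the $\ell_{a,i}$ have the same Lipschitz constant γ, and $\gamma^2=\beta^2(4+K)\le1/(320K)$. The optimality conditions of the projection give s ≥ 0 and $\|w'-w\|\le\gamma s$. It suffices to check that $\ell_{a,i}(w')\le s$ for each pair (a, i) that remains hidden. We use (6) in each of the following cases.

- If $\mu_a\le1/4$, then $\ell_{a,i}(w)<0$, so $\ell_{a,i}(w')\le\gamma^2s\le s$.
- If $s\ge16\beta$, then $\ell_{a,i}(w')\le8\beta+\gamma^2s\le s$.
- Otherwise, some $i_0<i$ of group a has just been revealed, and $\ell_{a,i}(w)\le\ell_{a,i_0}(w)-\beta/(4K)$. Hence $\ell_{a,i}(w')\le s+32\beta\gamma^2-\beta/(4K)\le s$.

This proves the claim.

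At the end, $v_{a,K}$ is still hidden for some a. By (6), each returned point with $\mu_a\ge7/8$ satisfies $\ell_{a,K}(w)\ge\beta/8$. Therefore

$$\zeta(w)\ge\frac{\beta}{8\sqrt{1+\gamma^2}}\ge\frac{\sqrt\delta}{640}.$$

By (5), the point $x_a$ is not covered. Averaging over the seed gives the required v. □

### 5.2 Convex criteria

**Theorem 5.1** $Q_{\rm cvx}(\varepsilon)\ge C^{-1}\varepsilon^{-r/2}$.

**Proof** Let 𝒜 be a $\sqrt\delta$-separated set of unit vectors in $\mathbb R^r_+$ with $M\asymp\delta^{-(r-1)/2}$. Take $u_a=a$ and $f_j(y,w)=-y_j+\zeta(w)^2$. These criteria are convex, and $F(x_a)=-a$.

If $x\in S$ and $F(x)\le-a+\varepsilon'e$, the inner product with a gives

$$\tfrac12\sum_b\mu_b\|a-b\|^2+(a\cdot e)\,\zeta(w)^2\le\sqrt r\,\varepsilon'.$$

The left side is at least $\delta(1-\mu_a)/2+\zeta(w)^2$. Thus (5) holds with $\varepsilon'=\delta/C$. A constant rescaling enforces (𝒮), and Lemma 5.1 applies with $\delta\asymp\varepsilon$ and $MK\asymp\delta^{-r/2}$. □

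### 5.3 Pseudoconvex criteria

We now want the independent Pareto values to be δ apart instead of $\sqrt\delta$ apart. This calls for a smooth pseudoconvex function that is almost stationary at each of 1/δ levels.

Put $\omega_0(\tau)=2r\sqrt{\lfloor\tau\rfloor_+}-\sqrt{\lfloor-\tau\rfloor_+}$. Fix smooth functions σ and $\Omega_0$ on ℝ such that:

- $\sigma(\tau)=\sqrt{|\tau|}$ and $\Omega_0(\tau)=\omega_0(\tau)$ for $|\tau|\ge1$;
- $0<\sigma\le1$ on [−1, 1];
- $\Omega_0'>0$ everywhere, and $\Omega_0(0)=-1/2$.

Set $\omega=B\omega_0$ and $\Omega=B\Omega_0$, where the constant B ≥ 8 is so large that $\Omega'\ge4|\sigma'|$. Then $\Omega(0)\le-4$. With $L=(2r+1)B$, we have

$$|\omega(\tau)-\omega(\tau')|\le L\sqrt{|\tau-\tau'|}.\tag{7}$$

If $\sum_{j=1}^rd_j=0$, then $\sum_j\sqrt{\lfloor-d_j\rfloor_+}\le r\sum_j\sqrt{\lfloor d_j\rfloor_+}$. In that case, therefore,

$$\sum_j\omega(d_j)\ge\sum_j\sqrt{|d_j|}.\tag{8}$$

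**Lemma 5.2** *Let* $\Gamma_0=\delta\mathbb Z\cap[0,1]$. *There exist Euclidean vectors* u(s), $s\in\Gamma_0$, *of norm* $r^{-1/2}$, *and a function* $f(y,w)=\Theta(y,\zeta(w)^2)$ *on* $\{\|y\|\le4,\ \|w\|\le4\}$, *with* Θ *of class* $C^2$ *and independent of v and D, such that:*

(i) *f is pseudoconvex,* $\|\nabla f\|\le Ch$, *and* ∇f *is* $Ch^4$-*Lipschitz;*

(ii) $f(u(s),w)=s$ *whenever* $\zeta(w)=0$;

(iii) *if* $y=\sum_b\mu_bu(s_b)$ *is a convex combination,* $s\in\Gamma_0$, ε′ ≥ 0 *and* $f(y,w)\le s+\varepsilon'$, *then*

$$\sum_b\mu_b\Big(\omega(s_b-s)-\tfrac12\sqrt{|s_b-s|}\Big)+\sqrt{\delta+\zeta(w)^2}-\sqrt\delta\le\frac{C\varepsilon'}{\sqrt\delta}.$$

**Proof** The sublevel sets of f will be defined by a sum of smoothed maxima, one for each scale. The coarse scales keep the gradient small wherever the fine scales create curvature.

*Step 1: the vectors.* Extend $\omega|_{[-2,2]}$, by an affine piece, to a continuous 2π-periodic function. Its derivative belongs to $L^{3/2}$. The Hausdorff–Young inequality gives $\sum_k|k\hat\omega_k|^3<\infty$, and Hölder's inequality then gives $\sum_k|\hat\omega_k|<\infty$. The sequences

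$$\big(|\hat\omega_k|^{1/2}\exp(\mathrm iks)\big)_k\quad\text{and}\quad\big(\overline{\hat\omega_k}\,|\hat\omega_k|^{-1/2}\exp(\mathrm ikc)\big)_k,$$

indexed by the nonzero coefficients, have real inner product ω(s − c) when $|s-c|\le2$.

Let $\Gamma=\delta\mathbb Z\cap[-1,2]$. After rescaling and passing to a finite-dimensional span, we obtain vectors with

$$\nu_c\cdot u(s)=\omega(s-c),\qquad\|u(s)\|=r^{-1/2},\qquad\|\nu_c\|\le C\qquad(s\in\Gamma_0,\ c\in\Gamma).$$

*Step 2: the smoothed maxima.* The scales are $\rho\in\{1,\frac12,\dots,2^{-h}\}$, the smallest being $\sqrt\delta$. For $c\in\Gamma$ and $t\in\mathbb R$, put

$$\sigma_{\rho,c}(t)=\rho\,\sigma\big((t-c)/\rho^2\big),\qquad\Omega_{\rho,c}(t)=\rho\,\Omega\big((t-c)/\rho^2\big).$$

When $|t-c|\ge\rho^2$, these equal $\sqrt{|t-c|}$ and ω(t − c). Otherwise $\sigma_{\rho,c}\le\rho$. Omitting subscripts, we have

$$\sigma\asymp\max\{\rho,\sqrt{|t-c|}\},\quad|\Omega|\le C\sigma,\quad4|\sigma'|\le\Omega'\asymp\sigma^{-1},\quad|\sigma''|+|\Omega''|\le C\sigma^{-3}.\tag{9}$$

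For $x=(y,w)$, the function

$$g_{\rho,c}(x,t)=\nu_c\cdot y+\sqrt{\sigma_{\rho,c}^2+\zeta(w)^2}-\sigma_{\rho,c}-\Omega_{\rho,c}$$

is convex and C-Lipschitz in x. Put Λ = 3h + 2, and define $m_\rho(x,t)$ as the unique solution of

$$\sum_{c\in\Gamma}\alpha_{\rho,c}^\Lambda=1,\qquad\text{where}\quad\alpha_{\rho,c}=\Big\lfloor\frac{g_{\rho,c}-m_\rho}{\sigma_{\rho,c}}\Big\rfloor_+.\tag{10}$$

Call the pair (ρ, c) *active* if $\alpha_{\rho,c}>0$. Since $\alpha_{\rho,c}\le1$, we have

$$m_\rho\ge g_{\rho,c}-\sigma_{\rho,c}\ \text{ for all pairs},\qquad m_\rho<g_{\rho,c}\ \text{ for active pairs}.\tag{11}$$

By the implicit function theorem, $m_\rho$ is $C^2$ in $(y,\zeta^2,t)$. For fixed t, it is a convex function of $(g_{\rho,c})_c$, because its epigraph is described by the convex inequality $\sum_c\alpha_{\rho,c}^\Lambda\le1$. Its gradient with respect to these variables is the probability vector

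$$\pi_{\rho,c}=\frac{\alpha_{\rho,c}^{\Lambda-1}/\sigma_{\rho,c}}{\sum_d\alpha_{\rho,d}^{\Lambda-1}/\sigma_{\rho,d}}.$$

Hence $m_\rho$ is convex and C-Lipschitz in x. Differentiating (10) in t and using (9), we get

$$-\partial_tm_\rho=\sum_c\pi_{\rho,c}\Big[\Omega'+\Big(1+\alpha-\frac{\sigma}{\sqrt{\sigma^2+\zeta^2}}\Big)\sigma'\Big]_{\rho,c}\asymp\sum_c\frac{\pi_{\rho,c}}{\sigma_{\rho,c}}.\tag{12}$$

*Step 3: definition of f.* Suppose that $y=u(s)$, $\zeta(w)=0$ and $t=s\in\Gamma_0$. Taking c = s in (11) gives $m_\rho\ge3\rho$. If $|s-c|\ge\rho^2$, then $g_{\rho,c}=0$, so this pair is inactive. The other terms of (10) depend only on s − c, and Γ contains all the corresponding grid points. Thus $m_\rho$ takes a value $\bar m_\rho\in\,]0,C]$ independent of s. At the smallest scale, only c = s is active.

Let $W_\rho=2Lh$ at the smallest scale and $W_\rho=1$ at the h other scales. Define

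$$G(x,t)=\sum_\rho W_\rho\big(m_\rho(x,t)-\bar m_\rho\big).$$

By (12), $0<-\partial_tG\le Ch/\sqrt\delta$. By (11), G < 0 for t ≥ C and G > 0 for t ≤ −C. We may therefore define f by the equation $G(x,f(x))=0$. Then (ii) holds and $|f|\le C$. In particular, all the $\sigma_{\rho,c}(f(x))$ are at most C.

We have $\nabla f=\nabla_xG/(-\partial_tG)$. If $f(x')<f(x)=t$, then $G(x',t)<0=G(x,t)$. Convexity of G(·, t) gives $\nabla f(x)\cdot(x'-x)<0$. So f is pseudoconvex.

*Step 4: the gradient.* Fix x and t = f(x). Let $\sigma_*$ be the smallest $\sigma_{\rho,c}$ among all active pairs. We claim that

$$-\partial_tG\ge\frac1{C\sigma_*},\qquad\text{and hence}\qquad\|\nabla f(x)\|\le Ch\sigma_*.\tag{13}$$

Let (ρ′, c) be an active pair attaining $\sigma_*$. By (9), $\rho'\le C\sigma_*$ and $|t-c|\le C\sigma_*^2$. Let A be a sufficiently large constant. If $A\sigma_*>1$, the claim follows from (12), since all the $\sigma_{\rho,d}$ are at most C.

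Otherwise, choose a scale ρ ≥ ρ′ with $A\sigma_*\le\rho<2A\sigma_*$. For large A, the ratio $|t-c|/\rho^2$ is so small that $\Omega_{\rho,c}\le-3\rho$ and $\sigma_{\rho,c}\le\rho$. Then (11) yields

$$m_\rho\ge\nu_c\cdot y+\zeta+\rho,\qquad m_{\rho'}\le\nu_c\cdot y+\zeta+C\sigma_*.$$

The last constant does not depend on A, so we may assume that $m_\rho-m_{\rho'}\ge\rho/2$.

Let $J=\{d\in\Gamma:|t-d|\ge\rho^2\}$. For $d\in J$, the quantities g and σ are the same at the scales ρ and ρ′. Convexity of $\lfloor\cdot\rfloor_+^\Lambda$, with Λ ≥ 2, therefore gives

$$\alpha_{\rho',d}^\Lambda\ge\alpha_{\rho,d}^\Lambda+\rho\,\alpha_{\rho,d}^{\Lambda-1}/\sigma_{\rho,d}.$$

Sum over J and use (10) at both scales. We obtain

$$\rho\sum_{d\in J}\frac{\alpha_{\rho,d}^{\Lambda-1}}{\sigma_{\rho,d}}\le\sum_{d\notin J}\alpha_{\rho,d}^\Lambda\le\rho\sum_{d\notin J}\frac{\alpha_{\rho,d}^{\Lambda-1}}{\sigma_{\rho,d}}.$$

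Thus at least half the mass of $\pi_\rho$ lies outside J, where $\sigma_{\rho,d}\le\rho$. By (12), $-\partial_tm_\rho\ge1/(C\rho)$, which proves (13).

*Step 5: the second derivative.* Restrict f to a line with unit direction $\dot x$. Along this line, $\zeta^2$ is $C^{1,1}$. Its first derivative is bounded in absolute value by 2ζ, and its second derivative lies in [0, 2] almost everywhere.

Fix a point where the second derivative exists, and put $\dot t=\nabla f\cdot\dot x$. Dots will denote derivatives along the straight line with velocity $(\dot x,\dot t)$. By (9) and (13), every active pair satisfies

$$|\dot\sigma|+|\dot g|\le Ch,\qquad|\ddot\sigma|+|\ddot g|\le Ch^2/\sigma.$$

Fix a scale and drop it from the notation. We have $\dot m=\sum_c\pi_c(\dot g_c-\alpha_c\dot\sigma_c)=O(h)$. For active c, the identity $\sigma_c\alpha_c=g_c-m$ then gives

$$\dot\alpha_c=O(h/\sigma_c),\qquad\sigma_c\ddot\alpha_c=-\ddot m+O(h^2/\sigma_c).$$

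Inactive terms do not contribute to the first two derivatives of (10). Differentiating that equation twice, we find

$$|\ddot m|\sum_c\frac{\alpha_c^{\Lambda-1}}{\sigma_c}\le\frac{C\Lambda h^2}{\sigma_*}\sum_c\frac{\alpha_c^{\Lambda-2}}{\sigma_c}.$$

The sum on the left is at least 1/C. In the sum on the right, the terms with $\alpha_c\ge1/2$ contribute at most twice the left sum. The others contribute at most $C|\Gamma|\,2^{2-\Lambda}2^h\le C$. Hence $|\ddot m|\le Ch^3/\sigma_*$.

The second derivative of f along the line equals $\sum_\rho W_\rho\ddot m_\rho/(-\partial_tG)$. By (13), it is $O(h^4)$. This holds almost everywhere on every line, which completes the proof of (i).

*Step 6: proof of* (iii). Take t = s. Apply the gradient inequality to $m_\rho$, as a convex function of $(g_{\rho,c})_c$, at the configuration considered in Step 3. With the weights $\pi_{\rho,c}$ of that configuration,

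$$m_\rho(x,s)-\bar m_\rho\ge\sum_c\pi_{\rho,c}\Big[\sum_b\mu_b\big(\omega(s_b-c)-\omega(s-c)\big)+\sqrt{\sigma_{\rho,c}^2+\zeta^2}-\sigma_{\rho,c}\Big].$$

By (7), the right side is always at least $-L\sum_b\mu_b\sqrt{|s_b-s|}$. At the smallest scale, only c = s occurs and $\sigma_{\rho,s}\le\sqrt\delta$. The right side is then at least

$$\sum_b\mu_b\,\omega(s_b-s)+\sqrt{\delta+\zeta^2}-\sqrt\delta.$$

Thus $G(x,s)/(2Lh)$ is at least the left side of (iii). Finally, $f(x)\le s+\varepsilon'$ means that $G(x,s+\varepsilon')\le0$, so $G(x,s)\le Ch\varepsilon'/\sqrt\delta$. □

The next result completes the proof of Theorem 2.1.

**Theorem 5.2** $Q_{\rm psc}(\varepsilon)\ge C^{-1}\big(\varepsilon\log^4(1/\varepsilon)\big)^{-(r-1/2)}$.

**Proof** Let $\mathcal A=\{a\in\Gamma_0^r:\sum_ja_j=1\}$, so that $M\asymp\delta^{-(r-1)}$. With u and f as in Lemma 5.2, put

$$u_a=(u(a_1),\dots,u(a_r)),\qquad y=(y^1,\dots,y^r),\qquad f_j(y,w)=f(y^j,w).$$

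The criteria are pseudoconvex, and $F(x_a)=a$.

Suppose that $x\in S$ and $F(x)\le a+\varepsilon'e$. Apply Lemma 5.2(iii) to each $f_j$ with $s=a_j$ and $s_b=b_j$. Sum over j and use (8) with d = b − a. Since distinct elements of 𝒜 differ by at least δ in at least two coordinates, we obtain

$$(1-\mu_a)+r\Big(\sqrt{1+\zeta(w)^2/\delta}-1\Big)\le C\varepsilon'/\delta.$$

Hence (5) holds with $\varepsilon'=\delta/C$.

By Lemma 5.2(i), the mapping $x\mapsto F(2x)/(Ch^4)$ satisfies (𝒮). Lemma 5.1 therefore gives

$$Q_{\rm psc}(\varepsilon)\ge MK/256\ge C^{-1}4^{h(r-1/2)}\qquad\text{whenever}\quad\varepsilon\le4^{-h}/(Ch^4).$$

The largest such h satisfies $4^h\asymp1/(\varepsilon\log^4(1/\varepsilon))$. □

**Remark 5.1** As in the classical scalar lower bounds, the dimension of these examples grows with the required accuracy. We have not determined the complexity in a fixed dimension, nor the exact logarithmic factor in Theorem 2.1(ii).
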